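# MTE with Non-Responders and Many Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When part of the population ignores the instrument, the share of responders, their average treatment effect and their Marginal Treatment Effect (MTE) curve are identified through the endpoints of the support of the propensity score. We determine when these objects can be learned from $J$ instrument values with $m$ observations each, allowing the responder share $\lambda$ to vanish. Consistent estimation is possible if and only if $J,m\to\infty$ and $m\lambda^2\ge J^{-o(1)}$. We construct confidence sets that are valid in finite samples for every $\lambda$. Their size is of optimal order for the share and the average effect whenever $\lambda\le 1/2$, and for the curve when also $m\lambda^2\le\log J$. Below the consistency threshold, the limiting minimax risk is a step function with infinitely many jumps.

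**Keywords**: Marginal Treatment Effects, Non-Responders, Many Weak Instruments, Minimax Rates.

## 1 Introduction

The MTE framework of Heckman and Vytlacil (2005) recovers treatment effects by differentiating the mean outcome with respect to the propensity score. Martínez-Iriarte and Spini (2022) add a latent share $\delta$ of non-responders, whose choices do not depend on the instrument. They show that the endpoints of the observed propensity score identify $\delta$, and use them to correct the MTE curve. They also observe that $\delta\to1$ produces a weak instrument. They leave estimation and valid inference open.

This paper solves that problem for instruments assigned to groups, such as judges, examiners or villages. There are $J$ groups of $m$ individuals, and no smoothness links the propensity scores of different groups. With $\lambda=1-\delta$, the strength of the instrument is
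$$\tau=m\lambda^2 .$$
At moderate treatment rates, $\tau$ is of the order of $E[F]-1$, where $F$ is the first-stage statistic. The range of the $J$ sample treatment rates typically carries noise of order $\sqrt{\log J/m}$, so it estimates the support only when $\tau\gg\log J$. Jackknife IV needs only $\tau\gg J^{-1/2}$, but it estimates a single weighted average of the MTE. The question is what can be learned between these two conditions.

There are two main results. The first gives the minimax rate, up to constants, for the responders' share and average effect, together with confidence sets that attain it without knowledge of $\lambda$. Consistency holds exactly when $J,m\to\infty$ and $\tau\ge J^{-o(1)}$. Thus the effect on all responders, and their whole MTE curve, can be learned when $E[F]\to1$ and no individual judge can be ranked. The price is high. At constant $\tau$ and $m\ge\log J$, the best possible error for the average effect is of order $(\log\log J/\log J)^2$, even if the MTE is known to be linear.

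The second result describes weaker instruments. When $J^{-1/n}\ll\tau\ll J^{-1/(n+1)}$, the minimax risk for a binary outcome converges to a constant $\omega_n\asymp n^{-2}$, which we characterize exactly. Martínez-Iriarte and Spini, following Hahn and Kuersteiner (2002), looked for discontinuities as $\delta\to1$ at a polynomial rate. In our design there are infinitely many.

The closest work on inference is Ren (2026), who gives weak-instrument-robust tests for parametric MTE models with a fixed number of instrument values. The many-instrument literature concerns linear IV parameters and weighted averages of local effects (Chao and Swanson, 2005; Mikusheva and Sun, 2022; Goldsmith-Pinkham, Hull and Kolesár, 2026). The preprint arXiv:2612.39251 gives minimax rates under weak identification in nonparametric IV regression, a different model. We know of no earlier consistency threshold or minimax rate for the MTE with many weak instruments.

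Several tools come from statistics:

- Endpoint estimation under additive noise is studied by Goldenshluger and Tsybakov (2004), Meister (2006), and Brunel, Klusowski and Yang (2021).
- Unbiased polynomial estimation and moment matching follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). See Han, Jiao and Weissman (2018) for localization, and Vinayak et al. (2019) and Wu and Yang (2020) for mixtures.
- Polynomial weights of degree $d$ are known to locate an endpoint to order $d^{-2}$ (de Klerk and Laurent, 2020).
- Inverting a band for the observed distribution is the F-localization of Ignatiadis and Wager (2022).
- Moment hierarchies at low signal strength appear in Bandeira, Niles-Weed and Rigollet (2020).

Section 2 sets up the model. Section 3 constructs the confidence sets, Section 4 proves their optimality, and Section 5 derives the discontinuities. Section 6 concludes.

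## 2 Non-responders and many instruments

### 2.1 The Model

We condition on a value of the covariates and omit it. There are $J\ge3$ groups with $m\ge3$ individuals each. The instrument assigned to group $j$ gives its responders the unobserved propensity score $P_j$.

An individual has a type $S\in\{0,1\}$, a resistance $U$, a default choice $\tilde D\in\{0,1\}$, and potential outcomes $Y(0),Y(1)\in[0,1]$. Responders have $S=1$. Their share is $\lambda=\Pr(S=1)>0$, and $U$ is uniform on $[0,1]$ among them. In group $j$ we observe
$$D^*=S\,\mathbf 1\{U\le P_j\}+(1-S)\tilde D,\qquad Y=D^*Y(1)+(1-D^*)Y(0).$$

**Assumption 1. Random Assignment.** The $P_j$ are i.i.d. The vectors $(S,U,\tilde D,Y(0),Y(1))$ are i.i.d. across individuals and independent of $(P_1,\dots,P_J)$.

**Assumption 2. Full Support.** $P_j$ has a density $f$ on $[0,1]$ with $1/\kappa\le f\le\kappa$, for a known $\kappa\ge2$.

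A *model* is any distribution satisfying both assumptions. The type $S$ may be related to the outcomes in any way.

### 2.2 The MTE for Responders

The targets are $\lambda$ and
$$\mathrm{MTE}(u)=E[Y(1)-Y(0)\mid S=1,U=u],\qquad \theta=\int_0^1\mathrm{MTE}(u)\,du .$$
Let $P^*=\Pr(D^*=1\mid P)$ and $g(p)=E[Y\mid P^*=p]$. Put $a=\Pr(S=0,\tilde D=1)$ and $b=a+\lambda$.

**Lemma 1.** *We have $P^*=a+\lambda P$ and $g(a+\lambda u)=g(a)+\lambda\int_0^u\mathrm{MTE}$. Hence $g$ is 1-Lipschitz on $[a,b]$, and*
$$\lambda=b-a,\qquad \theta=\frac{g(b)-g(a)}{b-a},\qquad \mathrm{MTE}(u)=g'(a+\lambda u)\ \text{ a.e.}\tag{1}$$

*Proof.* Take expectations given $P$ in the equation for $D^*$ and in $Y=Y(0)+D^*(Y(1)-Y(0))$. Only the terms containing $S\mathbf 1\{U\le P\}$ depend on $P$. ∎

**Remark 1.** Lemma 2 of Martínez-Iriarte and Spini (2022) has an additional factor $1-\delta$ between $g'$ and the MTE. That factor belongs to their misclassification variant, in which every outcome moves with $P$. Under non-response only a share $\lambda$ of outcomes moves, so $g(b)-g(a)=\lambda\theta$.

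**Remark 2.** The endpoints 0 and 1 in Assumption 2 are a normalization. In any threshold-crossing model whose propensity score has support $[a,b]$, we may call the always-takers and never-takers non-responders. Then $\theta$ is the average effect on all compliers (Frölich, 2007). The results therefore apply to ordinary judge designs with limited support.

### 2.3 The Rate

For $\ell\ge1$ define
$$k(\ell)=\max\Big\{1,\ \min\Big\{m,\ \frac{\ell}{\log(e+\ell/\tau)}\Big\}\Big\},\qquad L=\log\Big(e+\frac{J}{1+\sqrt\tau}\Big).$$
Up to a constant, $k(L)$ counts the moments of $P^*$ that the sample reveals near an endpoint. The rate is
$$r=r(J,m,\lambda)=\frac{\min\{1,\sqrt{L/\tau}\}}{k(L)^2}+\frac1J .\tag{2}$$
For $m\ge\log J$ and large $J$, its order is as follows.

| Strength | Order of $r$ |
|---|---|
| $\tau=J^{-\epsilon}$, with $\epsilon\in(0,1]$ fixed | $\epsilon^2$ |
| $\tau\asymp1$ | $(\log\log J/\log J)^2$ |
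| $\log J\le\tau\le J$ | $\tau^{-1/2}(\log J)^{-3/2}$ |
| $\tau\ge J^2$ | $1/J$ |

## 3 Inference at any instrument strength

Take three disjoint blocks of $m_0=\lfloor m/3\rfloor\ge m/5$ individuals in each group. Let $A_j$ and $B_j$ be the means of $D^*$ in the first two blocks, and $W_j$ the mean of $Y$ in the third. They are independent given $P_j^*$. For a candidate model $M$, define
$$\mathcal T(M)=\sup_{E=H\times I\times I'}\frac{\big|\#\{j:(A_j,B_j,W_j)\in E\}-J\Pr_M(E)\big|}{\big(1+J\Pr_M(A\in H)\big)^{3/4}},$$
where $H$ is a half-line and $I,I'$ are intervals.

We *accept* $M$ if $\mathcal T(M)$ is at most its $1-\alpha$ quantile under $M$. The confidence set for a parameter consists of its values at the accepted models, and any one of these values serves as an estimate. For binary $Y$ the statistics take finitely many values, so no measurability issue arises. Any $Y$ can be replaced by a Bernoulli$(Y)$ draw without changing the targets.

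Coverage holds by construction, and the work is to bound the size of the set. In this section $c$ and $C$ are positive constants that depend only on $\kappa$ and $\alpha$. Subscripts 1 and 2 refer to two models.

**Lemma 2.** *There is $t=t(\alpha)$ such that two models accepted on the same sample satisfy, for every $E=H\times I\times I'$,*
$$|\Pr\nolimits_1(E)-\Pr\nolimits_2(E)|\le\frac tJ\Big(1+J\max_i\Pr\nolimits_i(A\in H)\Big)^{3/4}.\tag{3}$$

*Proof.* Consider a VC class of sets, all contained in one set of probability $p$. The expected supremum of the absolute centered counts is at most $C\sqrt{Jp}$, with $C$ depending only on the VC dimension (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Apply this to the boxes whose half-line points in a given direction and satisfies $2^l\le1+J\Pr_M(A\in H)<2^{l+1}$. The events $\{A\in H\}$ are nested and finite in number, so one contains the others. Summing over $l\ge0$ and both directions gives
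$$E_M\mathcal T(M)\le C\sum_l2^{l/2-3l/4}=:C_0 .$$
By Markov's inequality every critical value is at most $C_0/\alpha$. Take $t=2C_0/\alpha$. ∎

We call two models *close* if (3) holds. The next lemma turns closeness into agreement of polynomial moments.

**Lemma 3.** *(i) Let $\varphi$ be a polynomial of degree at most $n\le m_0$, and let $\rho>0$ satisfy $2n\le m_0\rho^2$. There is a polynomial $\psi$ of degree at most $n$ such that, for all $p\in[0,1]$,*
$$E[\psi(B)\mid P^*=p]=\varphi(p),\qquad E[\psi(B)^2\mid P^*=p]\le2\max_{z\in\mathbb C,\,|z-p|=\rho}|\varphi(z)|^2 .$$
*(ii) Let $M_1,M_2$ be close, $H$ a half-line, $\psi$ a polynomial of degree at most $n$, and $\xi$ an affine function. Suppose $V\ge1/J$ bounds $E_i[\mathbf 1_H(A)(1+\psi(B)^2)(1+\xi(W)^2)]$ for $i=1,2$. Then*
$$\big|(E_1-E_2)[\mathbf 1_H(A)\psi(B)\xi(W)]\big|\le C(n+1)^{1/4}\,V\,(JV)^{-1/16}.$$

*Proof.* (i) Estimate $p^i$ by averaging $\prod_{l\in I}D_l^*$ over the subsets $I$ of size $i$ of the block. This average is a polynomial of degree $i$ in $B$. Extend linearly to obtain $\psi$. Writing $D^*_l=p+(D^*_l-p)$ gives
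$$\psi(B)=\sum_{i\le n}\frac{\varphi^{(i)}(p)}{i!}\,\mathcal U_i,$$
where $\mathcal U_i$ is the corresponding average of $\prod_{l\in I}(D^*_l-p)$. Given $P^*=p$, the $\mathcal U_i$ are orthogonal and $E\,\mathcal U_i^2\le\binom{m_0}{i}^{-1}\le(n/m_0)^i$. Cauchy's estimate bounds the $i$-th coefficient by $\rho^{-i}\max|\varphi|$. Sum the resulting geometric series.

(ii) Split $\psi$ and $\xi$ into positive and negative parts. Each of the four expectations has the form
$$\int_0^\infty\!\!\int_0^\infty\Pr\nolimits_i\big(A\in H,\ \pm\psi(B)>s,\ \pm\xi(W)>v\big)\,ds\,dv .$$
The event is a disjoint union of at most $n+1$ boxes, and $\Pr_i(A\in H)\le V$. By (3), the integrands for the two models differ by at most $C(n+1)V(JV)^{-1/4}$. By Markov's inequality they also differ by at most $V/((1+s^2)(1+v^2))$. Take the geometric mean of these bounds with weights $1/4$ and $3/4$, and integrate. ∎

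We need two facts about polynomials. First, Bernstein's growth inequality (Borwein and Erdélyi, 1995, Chapter 5) gives
$$|Q(z)|\le(4|z|+3)^n\sup_{[0,1]}|Q|\qquad(z\in\mathbb C,\ \deg Q\le n).\tag{4}$$
Second, let $T_d$ be the Chebyshev polynomial and put $\Phi(x)=(1-T_d(1-2x))/(2d^2x)$. This is a polynomial of degree $d-1$ with $\Phi(\sin^2t)=\sin^2(dt)/(d\sin t)^2$. Hence
$$0\le\Phi(x)\le\min\{1,(d^2x)^{-1}\}\ \text{ on }[0,1],\qquad \Phi\ge4/\pi^2\ \text{ on }[0,d^{-2}].\tag{5}$$

The central argument uses the first block to select groups within about $\rho$ of an endpoint. It uses the second to reweight them by $\Phi^4$, which sharpens the selection by a factor $d^2$. The third block supplies the outcome.

**Proposition 1.** *There are constants $d_0\ge2$ and $K$, depending only on $\kappa$ and $\alpha$, with the following property. Let $M_1,M_2$ be close and $\rho>0$. Put $w=\min\{\lambda_1,\rho\}$, $\eta=w/\lambda_1$ and $\Gamma=\rho/w$. If an integer $d\ge d_0$ satisfies*
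$$Kd\le\min\{m,m\rho^2\},\qquad J\eta\ge(K\Gamma)^{Kd},\tag{6}$$
*then*
$$|a_1-a_2|+|b_1-b_2|+|g_1(a_1)-g_2(a_2)|+|g_1(b_1)-g_2(b_2)|\le Cw/d^2 .$$

*Proof.* The constants $c,C$ do not depend on $K$, which is chosen large at the end. We treat the upper endpoints. Each step applies to the lower endpoints after replacing $D^*$ by $1-D^*$. Put $w_i=\min\{\lambda_i,\rho\}$ and $\eta_i=w_i/\lambda_i$.

*Step 1: a rough comparison.* By Chebyshev's inequality, $|A-P^*|\le4/\sqrt m$ with probability at least $0.9$. So under $M_2$, with probability at least $0.9$, $A$ lies in a fixed interval of length $\lambda_2+8/\sqrt m$. Since $J\ge K$, (3) shows that this event has probability at least $0.8$ under $M_1$. Thus under $M_1$, $P^*$ lies in an interval of length $\lambda_2+16/\sqrt m$ with probability at least $0.7$.

Assumption 2 and $\rho\ge m^{-1/2}$ now give $\lambda_1\le C(\lambda_2+\rho)$. The same holds with the models exchanged. Since $\eta_i\asymp\rho/(\lambda_i+\rho)$, we get $\eta_2\asymp\eta$. In particular, under either model, $P^*$ falls in any interval of length $\rho$ with probability at most $C\eta$.

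For $b_*\in\{b_1,b_2\}$ let $H=[b_*-\rho/2,\infty)$ and $\sigma(p)=\Pr(A\in H\mid P^*=p)$. Hoeffding's inequality and (6) give
$$\sigma(p)\ge\tfrac12\ \text{ for }p\ge b_*-\rho/4,\qquad \sigma(b_*-s\rho)\le e^{-Kds^2/10}\ \text{ for }s\ge1.\tag{7}$$
Suppose $b_1-b_2>\rho$, and take $b_*=b_1$. Then $\Pr_1(A\in H)\ge c\eta$. Summing (7) over intervals of length $\rho$ gives $\Pr_2(A\in H)\le C\eta e^{-K/10}$. Since $J\eta\ge K$, this contradicts (3) for large $K$. By symmetry, $|b_1-b_2|\le\rho$.

*Step 2: local moments agree.* Let $\Delta=|g_1(b_1)-g_2(b_2)|$. Take $b_*\in\{b_1,b_2\}$, a scale $v\in[w/2,\rho]$, and a polynomial $Q$ of degree at most $4d$ with $|Q|\le1$ on $[0,1]$. Let either $\xi\equiv1$ or $\xi(y)=(y-y_*)/(w+\Delta)$, with $y_*\in\{g_1(b_1),g_2(b_2)\}$. We claim that the two numbers
$$E_i\Big[\sigma(P^*)\,Q\Big(\frac{b_*-P^*}{v}\Big)\,\xi(g_i(P^*))\Big],\quad i=1,2,\qquad\text{differ by at most }\frac{\eta}{Kd^4}.\tag{8}$$

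Apply Lemma 3(i) to $\varphi(p)=Q((b_*-p)/v)$. By conditional independence, the numbers in (8) equal $E_i[\mathbf 1_H(A)\psi(B)\xi(W)]$. Write $s=|b_*-p|/\rho$. By (4),
$$E[\psi(B)^2\mid P^*=p]\le(C\Gamma(1+s))^{8d}.$$
Also $\mathrm{Var}_i(W\mid P^*)\le\rho^2$ and $|g_i(p)-y_*|\le\rho(1+s)+\Delta$, so
$$E_i[\xi(W)^2\mid P^*=p]\le C\Gamma^2(1+s)^2 .$$
Both supports lie to the left of $b_*+\rho$. Summing over intervals of length $\rho$ and using (7), the second moment in Lemma 3(ii) is at most
$$C\eta(C\Gamma)^{9d}\Big(2^{9d}+\sum_{l\ge1}(2+l)^{9d}e^{-Kdl^2/10}\Big)\le\eta(C'\Gamma)^{9d}=:V .$$
Since $JV\ge(K\Gamma)^{Kd}$, Lemma 3(ii) bounds the difference by $Cd^{1/4}\eta(C'\Gamma)^{9d}(K\Gamma)^{-Kd/16}$. This proves (8) for large $K$.

*Step 3: the endpoints.* Take $b_*=b_1$, $x=(b_1-P^*)/w$ and $\Omega=\sigma(P^*)\Phi(x)^4\ge0$. Under $M_1$, the variable $x$ is nonnegative. Its density is at most $\kappa\eta$ everywhere and at least $\eta/\kappa$ on $[0,1]$. It can exceed 1 only if $w=\rho$. By (4), (5) and (7), we have $E_1\Omega\ge c\eta/d^2$ and
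$$E_1[x\Omega]\le\kappa\eta\Big(\int_0^1x\min\{1,(d^2x)^{-4}\}\,dx+\int_1^\infty x(4x+3)^{4d}e^{-Kdx^2/10}dx\Big)\le\frac{C\eta}{d^4}.$$
Apply (8) with $\xi\equiv1$ to $Q=\Phi^4$ and to $Q=x\Phi^4$. We obtain
$$E_i\Omega\ge c\eta/d^2,\qquad E_i[x\Omega]\le C\eta/d^4,\qquad i=1,2.\tag{9}$$
Under $M_2$ we have $x\ge(b_1-b_2)/w$. Hence $b_1-b_2\le Cw/d^2$, and likewise $a_2-a_1\le Cw/d^2$.

For large $d_0$ this gives $\lambda_2\ge\lambda_1/2$, so $w_2\in[w/2,\rho]$. We may therefore repeat the argument with $b_*=b_2$, $v=w_2$ and the models exchanged. It gives $b_2-b_1\le Cw_2/d^2$ and $a_1-a_2\le Cw_2/d^2$. Then $\lambda_1\ge\lambda_2/2$, so $w_2\le2w$, and the endpoint bounds follow.

*Step 4: the outcomes.* Suppose $b_1\ge b_2$; otherwise use the exchanged version of (9). Under each $M_i$ we have $|g_i(P^*)-g_i(b_i)|\le b_i-P^*\le wx$. Apply (8) with $Q=\Phi^4$ and $y_*=g_1(b_1)$:
$$\Delta\,E_2\Omega\le wE_1[x\Omega]+wE_2[x\Omega]+\frac{(w+\Delta)\eta}{Kd^4}.$$
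By (9), $\Delta\le Cw/d^2$ for large $K$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. For all $J$, $m$ and $\lambda\in(0,1]$, with probability at least $1-\alpha$, the true model is accepted and every accepted model $M_2$ satisfies*
$$|\theta_2-\theta|+\frac{|\lambda_2-\lambda|}{\lambda_2+\lambda}\le C\,r(J,m,\lambda).$$

*Proof.* When the true model $M_1$ is accepted, it is close to every accepted $M_2$. The left side is at most 3, so we may disregard cases in which $r$ is bounded below. By (1) and Proposition 1, the left side is at most $C\eta/d^2$ whenever (6) holds with $d\ge d_0$. Write $k=k(L)$ and $K'=2K(1+\log K)$.

Suppose $k\ge K'd_0$. Take $\rho=\sqrt{L/m}$ and $d=\lfloor k/K'\rfloor$. Then $\eta=\min\{1,\sqrt{L/\tau}\}$ and $\Gamma=\max\{1,\sqrt{L/\tau}\}$. The first part of (6) follows from $k\le\min\{m,L\}$. The second follows from
$$Kd\log(K\Gamma)\le L/2,\qquad J\eta\ge J/(1+\sqrt\tau)=e^L-e\ge e^{L/2}.$$
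Hence $\eta/d^2\le Cr$.

Suppose $k<K'd_0$. If $\tau\le L$, then $r\ge c$. Otherwise $m\ge\tau>L$, so $k\ge L/2$. Thus $L$ is bounded and $J\le C\sqrt\tau$. Take $d=d_0$ and $\rho=K''\lambda/J$ for a large constant $K''$. We may assume $J>K''$, since otherwise $r\ge1/K''$. Then $\Gamma=1$, $J\eta=K''$ and $m\ge m\rho^2\ge cK''^2$. So (6) holds, and $\eta/d^2\le C/J$. ∎

Theorem 1 needs no smoothness of the MTE. A confidence band for the curve does.

**Assumption 3. Smoothness.** For known $\beta,\Lambda>0$, the MTE and its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $\Lambda$. The last of these is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $\Lambda$.

**Theorem 2.** *Let Assumptions 1–3 hold. With probability at least $1-\alpha$, the true model is accepted and every accepted $M_2$ that satisfies Assumption 3 has*
$$\sup_{u\in[0,1]}|\mathrm{MTE}_2(u)-\mathrm{MTE}(u)|\le C\,k(\log J)^{-\min\{\beta,2\}},$$
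*where $C$ depends only on $\kappa,\alpha,\beta,\Lambda$.*

*Proof.* All constants, including $K$, may now depend on $\beta$ and $\Lambda$. Let the true model $M_1$ be accepted. We may assume that $k(\log J)$ is large. Take $\rho=\max\{\lambda_1,\sqrt{\log J/m}\}$ and $d=\lfloor k(\log J)/K'\rfloor$. As above, (6) holds, now with $\eta=1$.

In both models use the coordinate $u=(P^*-a_1)/\lambda_1$, and put $G_i(u)=g_i(a_1+\lambda_1u)/\lambda_1$. The support of $u$ is $I_1=[0,1]$ under $M_1$. Under $M_2$ it is an interval $I_2$ whose endpoints are within $C/d^2$ of 0 and 1, by Proposition 1. The density of $u$ is at most $2\kappa$ in both models.

Fix $u_0\in I_1\cap I_2$. Let $R_i$ be the Taylor polynomial of $G_i$ at $u_0$ of degree $s=\lceil\beta\rceil$, so that $|G_i-R_i|\le C|u-u_0|^{\beta+1}$ on $I_i$. Write
$$R=R_1-R_2=\sum_{l\le s}c_l\,(d(u-u_0))^l,\qquad \|R\|=\max_l|c_l|,\qquad \phi(u)=\Phi\big((u-u_0)^2/4\big)^{s+2}.$$
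We show that $\|R\|\le Cd^{-\beta-1}$, and may assume $R\ne0$. By (5), $0\le\phi\le C(1+d|u-u_0|)^{-2s-4}$ on both supports, and $\phi\ge c$ within $1/d$ of $u_0$. Therefore $X_i=E_i[\phi R\,(G_i-R_2)]$ satisfies
$$|X_2|\le C\|R\|d^{-\beta-2},\qquad X_1\ge c\|R\|^2/d-C\|R\|d^{-\beta-2}.\tag{10}$$
The second bound uses $G_1-R_2=R+(G_1-R_1)$ and the equivalence of norms on polynomials of degree $s$.

Now write $G_i-R_2=(G_i-R_2(u_0))-(R_2-R_2(u_0))$, and apply Lemma 3 with $H=[0,\infty)$ to each part.

- For the first part, use the polynomial $\phi R/\|R\|$ and $\xi(y)=(y/\lambda_1-R_2(u_0))/(1+\|R\|)$.
- For the second, use $\phi R\,(R_2-R_2(u_0))/\|R\|$ and $\xi\equiv1$.

Both polynomials have degree at most $Cd$ and are bounded by $C$ on $[0,1]$. Also $E_i[\xi(W)^2\mid P^*]\le C\Gamma^2$. By (4) we may take $V=(C\Gamma)^{Cd}$. For large $K$, (6) then gives
$$|X_1-X_2|\le\|R\|(1+\|R\|)\,d^{-\beta-2}/K .$$
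With (10), this yields $\|R\|\le Cd^{-\beta-1}$. Hence $|G_1'(u_0)-G_2'(u_0)|=d|c_1|\le Cd^{-\beta}$.

Finally, $G_1'=\mathrm{MTE}_1$, while $G_2'(u_0)$ is the value of $\mathrm{MTE}_2$ at a point within $C/d^2$ of $u_0$. Every point of $[0,1]$ is within $C/d^2$ of $I_1\cap I_2$. The total error is at most $C(d^{-\beta}+d^{-2\min\{\beta,1\}})\le Cd^{-\min\{\beta,2\}}$. ∎

## 4 Lower bounds

Let $Y$ be binary. A group is then described by the vector $q$ of probabilities of the four values of $(Y,D^*)$. A model determines a distribution $\nu$ for $q$. Put
$$\Sigma_n(x)=\sum_{n<i\le m}(32e\,x/i)^i .$$

**Lemma 4.** *Let $\nu_1,\nu_2$ have the same moments up to total degree $n$. Suppose the measure $|\nu_1-\nu_2|$ has mass at most $2\eta$ and is supported on $\{\|q-q^0\|_\infty\le\rho\}$, where $q^0$ is a probability vector with entries at least $1/8$.*

*(i) The two laws of one group's data are within $\eta\,\Sigma_n(m\rho^2)^{1/2}$ in total variation.*

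*(ii) If $\nu_2$ is itself supported on that set, has mean $q^0$, and $\rho\le1/16$, then the $\chi^2$ divergence of the first law from the second is at most $4e^{64m\rho^2}\Sigma_n(m\rho^2)$.*

*Proof.* Let $\ell_q$ be the likelihood ratio of $m$ draws from $q$ against $q^0$, and let $\ell_i=\int\ell_q\,d\nu_i$. Under $q^0$,
$$E_0[\ell_q\ell_{q'}]=(1+\langle q,q'\rangle)^m,\qquad \langle q,q'\rangle:=\sum_c\frac{(q_c-q^0_c)(q'_c-q^0_c)}{q^0_c}.$$
On the given set $|\langle q,q'\rangle|\le32\rho^2$. Expand the power and integrate against $\nu_1-\nu_2$ in both arguments. The terms of degree at most $n$ vanish. Since $\binom mi\le(em/i)^i$,
$$E_0(\ell_1-\ell_2)^2\le4\min\{\eta,1\}^2\,\Sigma_n(m\rho^2).$$
Part (i) follows by Cauchy–Schwarz. For (ii), Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give $\ell_2\ge e^{-64m\rho^2}$. ∎

**Theorem 3.** *Fix $\varepsilon\in(0,1/4)$. For all $J$, $m$ and $\lambda\le1/2$, each part below holds for some pair of binary-outcome models with $\lambda_1=\lambda$ and $\lambda_2\in[\lambda/2,\lambda]$, whose full-sample laws are within $\varepsilon$ in total variation.*

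*(i) Both MTE curves are linear, $|\theta_1-\theta_2|\ge cr$, and $|\lambda_1-\lambda_2|\ge c\lambda r$. Here $c>0$ depends only on $\varepsilon$.*

*(ii) Provided $\tau\le\log J$, both models satisfy Assumption 3 and*
$$|\mathrm{MTE}_1(1/2)-\mathrm{MTE}_2(1/2)|\ge c\,k(\log J)^{-\min\{\beta,2\}}.$$
*Here $c>0$ depends only on $\varepsilon,\beta,\Lambda$.*

*Proof.* For $\ell\ge1$ and a large constant $K$, let
$$n=\min\big\{m,\lceil K\ell/\log(e+\ell/\tau)\rceil\big\}\le(K+1)k(\ell).$$
Then
$$\Sigma_n(\min\{\tau,\ell\})\le e^{-K\ell/2}.\tag{11}$$
Indeed, the sum is empty if $n=m$. Otherwise $32e\min\{\tau,\ell\}/n\le\frac12(e+\ell/\tau)^{-1/2}$ for large $K$.

(i) In $M_1$, let $P$ be uniform. For non-responders, let $\tilde D,Y(0),Y(1)$ be independent fair coins. For responders, let $Y(0)$ and $Y(1)$ have means $1/2$ and $1/2+\epsilon_0U$ given $U$, with $\epsilon_0=1/2$.

Model $M_2$ has the same population, but responders with $U>1-h$ become non-responders with $\tilde D=0$. On the original scale of $U$, the group threshold now has a density $f_2$ on $[0,1-h]$. After dividing $U$ and the threshold by $1-h$, we obtain
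$$\lambda_2=(1-h)\lambda,\qquad \mathrm{MTE}_2(u)=\epsilon_0(1-h)u,\qquad \theta_1-\theta_2=\epsilon_0h/2 .$$
In both models, $q$ is the same quadratic function $q(u)$ of the threshold on the original scale. Its entries are at least $1/8$, and $\|q(u)-q(1)\|_\infty\le\lambda(1-u)$.

Taking $h=\varepsilon/J$ and $f_2$ uniform gives total variation at most $\varepsilon$. This accounts for the term $1/J$ in (2).

For the other term, put $\ell=L$, $\eta=\min\{1,\sqrt{L/\tau}\}$ and $h=\eta/(160n^2)$. Let $Q$ have degree at most $2n$. On $[1-\eta,1]$, Markov's polynomial inequality gives $\sup|Q'|\le8n^2\eta^{-1}\sup|Q|$, and hence $\sup|Q|\le32n^2\eta^{-1}\int|Q|$. It follows that
$$\Big|\int_{1-h}^1Q\Big|\le\frac14\int_{1-\eta}^{1-h}|Q| .$$
By the Hahn–Banach theorem, there is a function $\chi$ supported on $[1-\eta,1-h]$, with $|\chi|\le1/4$, such that $\int\chi Q=\int_{1-h}^1Q$ for all these $Q$. Set $f_2=1+\chi$ on $[0,1-h]$. This is a density with the same first $2n$ moments as the uniform law, and its rescaled version satisfies Assumption 2.

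The moments of $q$ therefore agree up to degree $n$. Apply Lemma 4(i) with $q^0=q(1)$ and $\rho=\lambda\eta$, so that $m\rho^2=\min\{\tau,L\}$. By (11), the total variation for the full sample is at most
$$J\eta\,e^{-KL/4}\le2\sqrt L\,e^{L-KL/4}\le\varepsilon$$
for large $K$. Since $h\ge c\eta/k(L)^2$, the better of the two choices of $h$ proves (i).

(ii) When $\tau\le\log J$, we have $L\asymp\log J$ and $r\asymp k(\log J)^{-2}$. For $\beta\ge2$, the pair from (i) with a small $\epsilon_0$ proves the claim.

For $\beta<2$, take $\ell=\log J$ and $s=\lceil\beta\rceil+1$. Write $x=2u-1=\cos t$ with $t\in[0,\pi]$. For an odd integer $N>4sn$, define
$$G(u)=\epsilon_0N^{-\beta-1}(1-x^2)^sT_N(x).$$
Bernstein's inequality gives $|T_N^{(l)}(x)|\le C_l(N/\sqrt{1-x^2})^l$ (Borwein and Erdélyi, 1995, Chapter 5). By the product rule, $|G^{(l)}|\le C\epsilon_0N^{l-\beta-1}$ for $l\le s$. Interpolating between the last two derivatives shows that $\pm G'$ satisfies Assumption 3 for small $\epsilon_0$. Also $|G'(1/2)|=2\epsilon_0N^{-\beta}$.

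Take two models like $M_1$, with $E[Y(1)\mid S=1,U=u]=1/2\pm G'(u)$ and a common density $f$ to be chosen. In both, $q$ is the same affine function of $(u,\pm G(u))$. Its moments agree up to degree $n$ if
$$\int_0^1u^iG(u)^jf(u)\,du=0\qquad\text{for odd }j\text{ and }i+j\le n.\tag{12}$$
As a cosine polynomial in $t$, such a product $u^iG^j$ has all its frequencies in the set $\mathcal B$ of integers within $2sn$ of an odd multiple of $N$. Note that $0\notin\mathcal B$. We delete these frequencies from the Fourier series of $\sin t$ on $[0,\pi]$:
$$\sin t=\frac8\pi\sum_{l\ge1}\frac{\sin^2(lt)}{4l^2-1},\qquad \Psi(t):=\frac8\pi\sum_{l\ge1,\ 2l\notin\mathcal B}\frac{\sin^2(lt)}{4l^2-1}.$$
Each odd multiple $jN$ removes at most $2sn+1$ terms, all with $l\ge jN/4$. Since $|\sin lt|\le l\sin t$,
$$0\le\sin t-\Psi(t)\le Cn\sum_{j\ge1}\min\{\sin^2t,(jN)^{-2}\}\le\frac{Cn}{N}\sin t .$$
Choose $N\asymp n$ with $Cn/N\le1/4$, and let $f$ be proportional to $\Psi(t)/\sin t$. Then $3/4\le f\le4/3$. The measure $f\,du$ is proportional to $\Psi(t)\,dt$, so (12) follows from the orthogonality of cosines.

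Lemma 4(i), with $\eta=1$, $\rho=\lambda$ and $q^0=q(0)$, together with (11), bounds the total variation by $J^{1-K/4}\le\varepsilon$. The two curves differ at $1/2$ by $4\epsilon_0N^{-\beta}\ge c\,k(\log J)^{-\beta}$. ∎

Every estimator of $\theta$ therefore errs by at least $cr/2$ with probability at least $(1-\varepsilon)/2$ under one of the two models. Every valid $1-\alpha$ confidence set has diameter at least $cr$ with probability at least $1-2\alpha-\varepsilon$ under $M_1$. The same reasoning applies to the share and to the curve. In the ranges stated, Theorems 1 and 2 are sharp up to constants.

**Corollary 1.** *Consider a sequence of triples $(J,m,\lambda)$ with $\lambda\le1/2$, and the models with responder share in $[\lambda/2,\lambda]$. A uniformly consistent estimator of $\theta$ exists if and only if*
$$J\to\infty,\qquad m\to\infty,\qquad \liminf\frac{\log\tau}{\log J}\ge0 .\tag{13}$$
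*The same is true of the share in relative error and, under Assumption 3, of the MTE curve in the supremum norm.*

*Proof.* Under (13), $k(\log J)\to\infty$. Along subsequences with $\tau\le L$, we have $L\asymp\log J$, so $k(L)\to\infty$. Along subsequences with $\tau>L$, we must have $\tau\to\infty$, and $r\le C\tau^{-1/2}+1/J$. Hence $r\to0$. Apply Theorems 1 and 2 with $\alpha\to0$ slowly.

If (13) fails, then along a subsequence $J$ is bounded, or $m$ is bounded, or $\tau\le J^{-\epsilon}$ for some $\epsilon>0$. In each case $r\ge c$. The pair in Theorem 3(i), with small $\epsilon_0$, is then separated in all three targets. ∎

**Remark 3.** The slow rate comes from not knowing the non-responders' share and treatment rate. If $a$ and $b$ were known and the MTE were linear, $\theta$ would be a smooth function of finitely many moments. At $\tau=1$ these can be estimated at rate $J^{-1/2}$, as in the next proof. With unknown endpoints, linearity does not improve the rate at all. For the same reason, smoothness beyond $\beta=2$ does not improve the rate for the curve when $\tau\le\log J$.

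## 5 Discontinuities under weak instruments

When $\tau$ is a negative power of $J$, the average effect remains point identified but cannot be estimated consistently. We now find the exact limiting risk.

Let $Y$ be binary and $\mu_d(u)=E[Y(d)\mid S=1,U=u]$ for $d=0,1$. The responders are described by a triple $(f,\mu_0,\mu_1)$. Define
$$\zeta(p)=\Big(p,\int_0^p\mu_0,\int_0^p\mu_1\Big),\qquad \Xi=\frac{\zeta(P)-E\zeta(P)}{\mathrm{sd}(P)},$$
and
$$\omega_n=\tfrac12\sup\big\{|\theta_1-\theta_2|:\ \Xi_1\text{ and }\Xi_2\text{ have the same moments up to total degree }n\big\}.$$
The supremum is over pairs of triples satisfying Assumption 2. Thus $\omega_n$ is the largest half-width of an identified set for $\theta$ when only the standardized moments up to degree $n$ are known.

**Theorem 4.** *Fix $n\ge1$. Suppose $J\to\infty$, $m\ge n$, $J\tau^n\to\infty$ and $J\tau^{n+1}\to0$. Over binary-outcome models with responder share in $[\lambda,\kappa\lambda]$,*
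$$\inf_{\hat\theta}\sup_M E_M|\hat\theta-\theta|\longrightarrow\omega_n .$$
*Moreover $c/n^2\le\omega_n\le C/n^2$, with constants depending only on $\kappa$.*

*Proof.* The conditions imply $\tau\to0$ and $\lambda\to0$. Assumption 2 gives $1/(12\kappa)\le\mathrm{Var}(P)\le\kappa/12$.

*Lower bound.* Take two triples whose standardized moments agree up to degree $n$. Choose shares $\lambda_i\in[\lambda,\kappa\lambda]$ with $\lambda_1\mathrm{sd}_1(P)=\lambda_2\mathrm{sd}_2(P)$. Once $\kappa\lambda\le1/16$, we can choose the non-responders so that $E_iq=q^0=(1/4,1/4,1/4,1/4)$. Then $q-q^0$ is the image of $\lambda_i\mathrm{sd}_i(P)\,\Xi_i$ under a fixed injective linear map. So the moments of $q$ agree up to degree $n$.

By Lemma 4(ii), the $\chi^2$ divergence for one group is $O(\tau^{n+1})=o(1/J)$. The total variation between the full samples therefore tends to zero. The lower limit of the risk is at least $|\theta_1-\theta_2|/2$. Take the supremum over pairs.

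*Upper bound.* For $n=1$ we have $\omega_1=1$, and $\hat\theta=0$ suffices. Let $n\ge2$, and put $\mathbf o=(D^*,-Y(1-D^*),YD^*)$. If the true share is $\lambda_1$, then
$$E[\mathbf o\mid P]-E\mathbf o=\lambda_1\,\mathrm{sd}(P)\,\Xi .$$
All orders below are uniform over models. Estimate $E\mathbf o$ by the mean $\hat{\mathbf o}$ over half of the groups. The error is $O_p((Jm)^{-1/2}+\lambda J^{-1/2})=o_p(\lambda)$. Condition on this half, on the event that the error is at most $\lambda$.

Fix a monomial of degree $i\le n$. In each remaining group, average the corresponding product of coordinates of $\mathbf o-\hat{\mathbf o}$ over ordered $i$-tuples of distinct individuals. This is unbiased for the monomial evaluated at $E[\mathbf o\mid P]-\hat{\mathbf o}$. Pairs of tuples that share $l$ individuals form a fraction $O(m^{-l})$ of all pairs, and each contributes $O(\lambda^{2(i-l)})$ to the second moment. Since $\tau\le1$ eventually, the second moment is $O(m^{-i})$. The average over groups thus has error $O_p((Jm^i)^{-1/2})$, which is $o_p(\lambda^i)$ because $J\tau^i\to\infty$.

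Divide by the $i/2$-th power of the estimated second moment of the first coordinate. This estimates every moment of $\Xi$ up to degree $n$ uniformly consistently. Choose $\epsilon_J\to0$ so that all errors are at most $\epsilon_J$ with probability tending to one. Let $\hat\theta$ be the midpoint of the range of $\theta$ over triples whose moments are within $\epsilon_J$ of the estimates, and let $\hat\theta=0$ if there are none. With probability tending to one, $|\hat\theta-\theta|\le\omega_n(2\epsilon_J)$. Here $\omega_n(\epsilon)$ is defined like $\omega_n$, with moments allowed to differ by $\epsilon$.

The set of triples is weak-* sequentially compact in $(L^\infty)^3$. Along a convergent sequence $\zeta$ converges uniformly, so $\theta$ and the moments of $\Xi$ converge. Hence $\omega_n(\epsilon)\to\omega_n$ as $\epsilon\to0$. Since the loss is bounded, the upper bound follows.

*The order of $\omega_n$.* For $n\ge2$, the pair in Theorem 3(i) with $\eta=1$ and $h=1/(160n^2)$ matches the moments of $q$, and hence of $\Xi$, up to degree $n$. So $\omega_n\ge c/n^2$.

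Conversely, take any matching pair of triples, and embed it as in the lower bound with $m=n+3$ and $\tau=J^{-1/(n+1/2)}$. Set $\alpha=1/4$. Since the total variation vanishes, both models are accepted on the same sample with positive probability for large $J$. The proof of Theorem 1 then gives $|\theta_1-\theta_2|\le Cr$. Here $k(L)\to n+1/2$, so $|\theta_1-\theta_2|\le C/n^2$. ∎

**Example 1.** Let $N=Jm$ be the sample size and $J\asymp N^\gamma$, with $0<\gamma<1$. As in Martínez-Iriarte and Spini (2022), let $1-\delta=N^{\nu}$ with $\nu<0$. Put
$$\nu_n=-\frac{1-\gamma}{2}-\frac{\gamma}{2n}.$$
The limiting risk is $\omega_n$ for $\nu_n<\nu<\nu_{n+1}$. It is zero exactly when $\nu\ge-(1-\gamma)/2$. The first threshold, $\nu_1=-1/2$, is the one singled out in their paper. The second, $\nu_2=-1/2+\gamma/4$, is the many-weak-instrument threshold of Chao and Swanson (2005). Because $\omega_n$ is positive and decreases to zero, the risk jumps at infinitely many of the $\nu_n$.

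## 6 Conclusion

With group-level instruments, the responders' share, average effect and MTE curve can be learned exactly when $J$ and $m$ grow and the instrument's strength does not fall polynomially in $J$. One test inversion gives finite-sample coverage at any share of non-responders, and its confidence sets attain the lower bounds of Section 4. Below the threshold, the point-identified model has the same limiting risk as a partially identified model in which finitely many moments are known.

The analysis assumes bounded outcomes, equal group sizes and known density bounds. The constants are not optimized, and we give no efficient algorithm for the inversion. The rate for the curve is proved sharp only for $\tau\le\log J$. The lower bounds do not cover misclassification, where outcomes continue to respond strongly to the instrument as $\delta\to1$.
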